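\documentclass[10pt,b5paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=20mm]{geometry}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Odd absolute moments and central tails of the binomial distribution
from one tilting identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elezovi\'c recently reduced the odd absolute central moments of $\Bin(N,p)$ to central masses
and tails, and expanded the tail at a bounded displacement from the mean to all orders. We give
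short proofs of both theorems from one identity, which describes the tail under exponential
tilting. Its Taylor coefficients at zero give the reduction, with coefficients in closed form and
without induction. Its limits at infinity show that the tail is a smooth odd function of
$(Npq)^{-1/2}$, where $q=1-p$, so the expansion is Taylor's formula. For bounded displacement
the expansion is uniform over all $p\in(0,1)$ as $Npq\to\infty$. As a consequence, the
second-order formula for the median of the beta distribution holds whenever both shape
parameters tend to infinity, whatever their ratio.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ have the binomial law $\Bin(N,p)$, with $N\ge1$, $0<p<1$ and $q=1-p$, and put
\[
  Y:=|X-Np|.
\]
De~Moivre expressed $\E Y$ through a single binomial mass; see \cite{diaconis_zabell}. The
higher odd moments also involve tail probabilities. Elezovi\'c \cite{elezovic} describes them by
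two theorems. The \emph{ladder} \cite[Thm 3.2]{elezovic} writes each odd moment as a polynomial
combination of masses and tails, where the tail coefficients add up to the central moment and
are divisible by $q-p$. The \emph{central tail expansion} \cite[Thm 4.1]{elezovic} expands these
tails to all orders, for $p$ in compact subsets of $(0,1)$, and evaluates two coefficients. The
first theorem is proved there by iterated Abel summation and a parity induction. The second is
proved by Laplace's method about a moving peak and a reflection argument.

This note derives both theorems from one identity, whose proof in Section~\ref{sec:tilt} is a
single differentiation. The identity gives the change in a tail when the odds $p/q$ are
multiplied by $e^s$.

The first use of the identity is at $s=0$ (Section~\ref{sec:ladder}). Differentiating $m$ times,
for odd $m$, expresses $\E Y^m$ through one mass and one tail. The ladder is a rearrangement of
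this formula, with tail coefficients
\[
  c_i=\binom Ni\,\frac{d^m}{ds^m}\bigl(pe^{qs}+qe^{-ps}-1\bigr)^i\Big|_{s=0}.
\]
The sum rule is then the binomial theorem, and divisibility by $q-p$ holds because $\cosh$ is
even.

The second use is at $s=\pm\infty$ (Section~\ref{sec:tail}). For a bounded displacement $\delta$
and a large variance we find
\[
  2\Pr\{X\ge Np+\delta\}-1=\frac{F(-\eta)-F(\eta)}{F(-\eta)+F(\eta)},
  \qquad \eta=(Npq)^{-1/2},
\]
whenever $Np+\delta$ is an integer, with $F$ smooth and positive near $0$. The existence of the
expansion and the absence of even powers follow at once. No splitting of the range of
integration is needed, and $p$ need not stay away from $0$ and $1$. The closest earlier argument
is Lyon's second-order computation of the beta median \cite{lyon}, which is compared with ours
in Remark~\ref{rem:tail-lit}.

Sections~\ref{sec:median} and~\ref{sec:moments} recover the two applications made in
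\cite{elezovic}, to the beta median and to the expansion of the moments, with this wider
uniformity. No result of \cite{elezovic} is used in any proof.

We keep the notation of that paper: $b(k;N,p)=\binom Nkp^kq^{N-k}$, $\mu_m=\E(X-Np)^m$,
$\nu=\lceil Np\rceil$ and $h=\nu-Np$. Thus $1\le\nu\le N$. With $x=\delta-\frac12$, the first
Bernoulli polynomials are
\begin{equation}\label{eq:bern}
  B_1(\delta)=x,\qquad B_2(\delta)=x^2-\tfrac1{12},\qquad B_3(\delta)=x^3-\tfrac14x .
\end{equation}

\section{The tilting identity}\label{sec:tilt}

Let $I_p(\alpha,\beta)=\mathrm B(\alpha,\beta)^{-1}\int_0^py^{\alpha-1}(1-y)^{\beta-1}dy$ be
the beta distribution function. We need the classical formula \cite[(8.17.5)]{dlmf}
\begin{equation}\label{eq:beta}
  \Pr\{\Bin(L,p)\ge k\}=I_p(k,L-k+1)\qquad\text{for integers }1\le k\le L .
\end{equation}
For real $L$ and $\delta$ such that $\alpha:=Lp+\delta$ and $\beta:=Lq-\delta+1$ are positive,
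define
\[
  T=T_L(\delta;p):=2I_p(\alpha,\beta)-1,\qquad
  D:=\frac{p^\alpha q^\beta}{\mathrm B(\alpha,\beta)} .
\]
When $L$ and $\alpha$ are integers,
\begin{equation}\label{eq:lattice}
  T=2\Pr\{\Bin(L,p)\ge Lp+\delta\}-1,\qquad D=\alpha q\,b(\alpha;L,p).
\end{equation}
The moment generating function of one centred trial and the tilted probabilities are
\[
  \phi(t):=pe^{qt}+qe^{-pt},\qquad
  p_t:=\frac{pe^{qt}}{\phi(t)},\qquad q_t:=1-p_t=\frac{qe^{-pt}}{\phi(t)} .
\]
They satisfy $(\log\phi)'=p_t-p$ and $p_t'=p_tq_t$.

\begin{lemma}[Tilting identity]\label{lem:tilt}
With $w(t):=e^{(\delta-p)t}\phi(t)^{-L-1}$, for every real $s$,
\begin{equation}\label{eq:tilt}
  2I_{p_s}(\alpha,\beta)-1=T+2D\int_0^sw(t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
The two sides agree at $s=0$. Since $\alpha+\beta=L+1$ and $\alpha q-\beta p=\delta-p$,
\[
  \frac{d}{ds}I_{p_s}(\alpha,\beta)
  =\frac{p_s^{\alpha}q_s^{\beta}}{\mathrm B(\alpha,\beta)}=D\,w(s).\qedhere
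\]
\end{proof}

\section{The ladder in closed form}\label{sec:ladder}

Write $\partial^mf$ for the $m$-th derivative of $f(s)$ at $s=0$, and put
\[
  D_i:=\nu q\,b(\nu;N-i,p),\qquad \tau_i:=2\Pr\{\Bin(N-i,p)\ge\nu\}-1 .
\]
The mass and the probability are taken to be zero if $N-i<\nu$.

\begin{theorem}[The ladder]\label{thm:ladder}
Let $m=2J+1$ with $J\ge0$, and define
\begin{gather*}
  Q_m:=\partial^m\Bigl[\phi(s)^N\int_0^se^{(h-p)t}\phi(t)^{-N-1}dt\Bigr],\\
  c_i:=\binom Ni\,\partial^m\bigl[(\phi-1)^i\bigr],\qquad
  \kappa_j:=\mathbf 1_{\{j=0\}}\,Q_m+\sum_{i=j+1}^J\frac{c_i}{(N-j)q}.
\end{gather*}
Then $Q_m,\kappa_j\in\Q[N,p,h]$ and $c_i\in\Q[N,p]$. For all $N\ge1$ and $0<p<1$,
\begin{align}
  \E Y^m&=2Q_mD_0+\mu_m\tau_0\label{eq:one}\\
        &=2\sum_{j=0}^J\kappa_jD_j+\sum_{i=1}^Jc_i\tau_i .\label{eq:ladder}
\end{align}
The $c_i$ do not depend on $\nu$, they satisfy $\sum_{i=1}^Jc_i=\mu_m$, and each is divisible
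by $q-p$. In particular, only masses remain when $p=\frac12$.
\end{theorem}

\begin{proof}
Let $\chi=1$ if $X\ge\nu$ and $\chi=-1$ otherwise, so that $Y^m=\chi\,(X-Np)^m$. We have
$e^{s(k-Np)}b(k;N,p)=\phi(s)^Nb(k;N,p_s)$. Hence \eqref{eq:beta} and Lemma~\ref{lem:tilt}, with
$L=N$ and $\delta=h$, give
\[
  \E\bigl[\chi\,e^{s(X-Np)}\bigr]=\phi(s)^N\Bigl(\tau_0+2D_0\int_0^sw(t)\,dt\Bigr).
\]
Applying $\partial^m$ proves \eqref{eq:one}, because $\partial^m\phi^N=\mu_m$.

The statements about the coefficients come from the series
\[
  \phi(s)-1=pq\sum_{r\ge2}\bigl(q^{r-1}-(-p)^{r-1}\bigr)\frac{s^r}{r!}.
\]
Together with the binomial series it shows that $Q_m$ and $c_i$ are polynomials. So is
$c_i/((N-j)q)$ for $j<i$, since $N-j$ divides the polynomial $\binom Ni$ and $q$ divides
$\phi-1$. As $(\phi-1)^i=O(s^{2i})$, applying $\partial^m$ to
$\phi^N=\sum_i\binom Ni(\phi-1)^i$ gives $\mu_m=\sum_{i=1}^Jc_i$. At $p=\frac12$ the function
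$\phi(s)=\cosh(s/2)$ is even, so $c_i$ vanishes there and is divisible by $1-2p=q-p$.

Finally, conditioning on the last trial gives, for $0\le j<N$,
\[
  \tau_j-\tau_{j+1}=2p\,b(\nu-1;N-j-1,p)=\frac{2D_j}{(N-j)q}.
\]
Therefore
\[
  c_i\tau_0=c_i\tau_i+2\sum_{j<i}\frac{c_i}{(N-j)q}\,D_j .
\]
(If $i>N$, every term is zero: $c_i=0$, and $D_j=0$ for $j\ge N$.) Summing over $i$ turns
\eqref{eq:one} into \eqref{eq:ladder}.
\end{proof}

\begin{remark}[The coefficients]
For $m=1$ we have $Q_1=1$, which is De~Moivre's formula. For $m=3$,
\[
  \E Y^3=2\bigl[(h-p)^2+(2N-1)pq\bigr]D_0+Npq(q-p)\,\tau_0 .
\]
Our $c_i$ coincide with those of \cite{elezovic} for every $m$. Indeed, the recursion used there
also produces $\binom Ni$ times a polynomial in $p$ alone, and the sum rule has only one
solution of that form. The $\kappa_j$ are not unique, because the masses are related. For
$m=3$ ours are $\kappa_0=h^2+2p(Nq-h)$ and $\kappa_1=0$. The relation $(Nq-h)D_0=NqD_1$ converts
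them into the pair $h^2$, $2Npq$ of \cite[Thm 3.3]{elezovic}.
\end{remark}

\begin{remark}[Earlier work on the moments]
A reduction to one mass and one tail is classical in substance. Recurrences for incomplete
binomial moments go back to Frisch \cite{frisch}, and Katti \cite{katti} treated absolute
moments by incomplete generating functions. Diaconis and Zabell \cite{diaconis_zabell} sum the
polynomials orthogonal to the constants in closed form, and Ruzankin \cite{ruzankin} gives
Poisson formulas of the shape \eqref{eq:one}. The point here is that \eqref{eq:tilt} writes the
generating function with the mass and the tail already separated, so that no recurrence has to
be run.
\end{remark}

\section{The central tail by Taylor's formula}\label{sec:tail}

In this section $L$ and $\delta$ are real, and $\lambda:=Lpq$. The parameters $\alpha,\beta$ are
positive as soon as $\lambda>|\delta|$.

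\begin{theorem}[The central tail]\label{thm:tail}
There are polynomials $P_n\in\Q[\delta,p]$ such that, for each fixed $M\ge0$ and $\Delta>0$,
\begin{equation}\label{eq:tail}
  T_L(\delta;p)=\frac1{\sqrt{2\pi\lambda}}
  \Bigl(\sum_{n=0}^{M-1}\frac{P_n(\delta,p)}{\lambda^n}+O(\lambda^{-M})\Bigr)
  \qquad(\lambda\to\infty),
\end{equation}
uniformly for $0<p<1$ and $|\delta|\le\Delta$. The first two are
\begin{align*}
  P_0&=-2B_1(\delta)-\frac{q-p}3,\\
  P_1&=\frac{B_3(\delta)}3+\frac{q-p}2B_2(\delta)+\frac{1-pq}6B_1(\delta)
       +\frac{(q-p)(2+pq)}{540}.
\end{align*}
\end{theorem}

By \eqref{eq:lattice}, this contains \cite[Thm 4.1]{elezovic}, whose coefficients are
$\Psi_n=P_n/(pq)^n$.

\begin{proof}
Put $v=pq$, $d=q-p$ and $\eps=\delta-p$. Constants depend only on $\Delta$ and on the order of
differentiation.

\emph{An exact formula.} Let $\rho(t):=p_tq_t/v$, so that $(\log\phi)''=v\rho$. Define
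\begin{gather*}
  H(z,\eta):=z^2\int_0^1(1-r)\,\rho(r\eta z)\,dr,\qquad
  W(z,\eta):=e^{\eps\eta z-(1+v\eta^2)H(z,\eta)},\\
  F(\eta):=\int_0^\infty W(z,\eta)\,dz .
\end{gather*}
These functions do not involve $L$. Taylor's formula gives $\log\phi(\eta z)=v\eta^2H$. Hence
$w(\pm\eta z)=W(z,\pm\eta)$ when $\eta=\lambda^{-1/2}$. Letting $s\to\pm\infty$ in
\eqref{eq:tilt} we get $1\mp T=2D\eta F(\pm\eta)$, that is,
\begin{equation}\label{eq:exact}
  T=\frac{F(-\eta)-F(\eta)}{F(-\eta)+F(\eta)},\qquad
  \eta D=\frac1{F(-\eta)+F(\eta)}\qquad(\eta=\lambda^{-1/2}).
\end{equation}

\emph{Smoothness.} We have $\rho(0)=1$ and $\rho'=(1-2p_t)\rho$. Thus $\rho(t)\ge e^{-|t|}$.
Also $|\rho^{(j)}|\le C\rho$, because $\rho^{(j)}/\rho$ is a fixed integer polynomial in
$p_t\in(0,1)$. For $|\eta|\le1$ it follows that
\[
  H\ge z^2\int_0^1(1-r)e^{-r|z|}dr\ge|z|-1,\qquad
  |\partial_\eta^jH|\le C|z|^jH .
\]
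If moreover $|\eps\eta|\le\frac18$, the chain rule gives
\[
  |\partial_\eta^jW|\le C(1+|z|)^j(1+H)^je^{|z|/8-H}\le C'e^{-|z|/4}.
\]
We may therefore differentiate $F$ under the integral sign. On an interval about $0$ that
depends only on $\Delta$, each derivative of $F$ is bounded uniformly in $p$ and $\delta$. Since
$F(0)=\sqrt{\pi/2}>1$, we can shrink the interval so that $F\ge1$ on it. The first quotient in
\eqref{eq:exact} is then an odd function of $\eta$ with uniformly bounded derivatives of each
order. Its Taylor formula is \eqref{eq:tail}.

\emph{The coefficients.} The coefficient of $\eta^j$ in $W$ is $e^{-z^2/2}$ times an element of
$\Q[z,\delta,p]$. As a function of $z$ it has the parity of $j$, since $W(-z,\eta)=W(z,-\eta)$.
Write $\langle u\rangle=\int_0^\infty u(z)e^{-z^2/2}dz$, so that
$\langle z^{2k+1}\rangle=2^kk!$ and $\langle z^{2k}\rangle=\sqrt{\pi/2}\,(2k-1)!!$. Then
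\[
  F(\eta)\sim\sqrt{\pi/2}\,(1+f_2\eta^2+f_4\eta^4+\cdots)+(f_1\eta+f_3\eta^3+\cdots)
\]
with $f_j\in\Q[\delta,p]$. By \eqref{eq:exact}, as formal series,
\[
  \sum_{n\ge0}P_n\eta^{2n}=-2\,\frac{f_1+f_3\eta^2+\cdots}{1+f_2\eta^2+\cdots}.
\]
So $P_n\in\Q[\delta,p]$, $P_0=-2f_1$ and $P_1=2(f_1f_2-f_3)$.

The first three derivatives of $\rho$ at $0$ are $d$, $1-6v$ and $d(1-12v)$. Hence
$\log W=-z^2/2+u_1\eta+u_2\eta^2+u_3\eta^3+\cdots$, where
\begin{gather*}
  u_1=\eps z-\frac{d\,z^3}6,\qquad u_2=-\frac{vz^2}2-\frac{(1-6v)z^4}{24},\\
  u_3=-\frac{vd\,z^3}6-\frac{d(1-12v)z^5}{120}.
\end{gather*}
Using $d^2=1-4v$, we obtain
\begin{align*}
  f_1&=\langle u_1\rangle=\eps-\frac d3,\\
  f_2&=\sqrt{2/\pi}\,\bigl\langle u_2+\tfrac12u_1^2\bigr\rangle
      =\frac{\eps(\eps-d)}2+\frac{1-7v}{12},\\
  f_3&=\langle u_3\rangle+\langle u_1u_2\rangle+\tfrac16\langle u_1^3\rangle\\
     &=\frac{d(7v-1)}{15}+\frac{(3v-1)\eps+d^3}3
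       +\Bigl(\frac{\eps^3-2d\eps^2+2d^2\eps}3-\frac{8d^3}{27}\Bigr)\\
     &=\frac{\eps^3-2d\eps^2+(1-5v)\eps}3+\frac{d(43v-4)}{135}.
\end{align*}
Therefore
\begin{equation}\label{eq:P01}
  P_0=-2\Bigl(\eps-\frac d3\Bigr),\qquad
  P_1=\frac{\eps^3}3+\frac{(5v-1)\eps}6+\frac{d(1-67v)}{270}.
\end{equation}
Substituting $\eps=x+d/2$, where $x=\delta-\frac12$, gives $P_0=-2x-d/3$ and
\[
  P_1=\frac{x^3}3+\frac{d\,x^2}2+\frac{(1-2v)x}{12}+\frac{d(2v-41)}{1080}.
\]
By \eqref{eq:bern}, these are the stated polynomials.
\end{proof}

\begin{remark}[Bernoulli weights at all orders]
From $I_q(\beta,\alpha)=1-I_p(\alpha,\beta)$ we get $P_n(1-\delta,q)=-P_n(\delta,p)$. Expand
$P_n$ in the basis $B_j(\delta)$ and use $B_j(1-\delta)=(-1)^jB_j(\delta)$. The weight of $B_j$
is then a polynomial in $pq$ for odd $j$, and $q-p$ times such a polynomial for even $j$. This
is the pattern noted in \cite[Remark 4.3]{elezovic}.
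\end{remark}

\begin{remark}[Earlier work on the tail]\label{rem:tail-lit}
On the lattice, an expansion with Bernoulli polynomials follows from Esseen's Fourier-analytic
theorem \cite{esseen}. Janson \cite{janson} made that theorem uniform in $p$, for all cuts,
under the condition $\sqrt{Lpq}\ge\log L$. His formulas (5.7)--(5.8) agree with $P_0$ and $P_1$
at $\delta=1$. For real parameters, Temme's uniform asymptotics \cite{temme} cover a much wider
range of cuts, by means of an implicit change of variable. The formulas for $P_0$ and $P_1$ in
Theorem~\ref{thm:tail} are those of \cite{elezovic}.

Our variable $t$ is a shifted logit, and that substitution is old. Lyon
\cite[Appendix A.1]{lyon} uses it to expand the beta median to second order at a fixed ratio of
the parameters; see also \cite{lyon2}. His argument already compares the two half-line
integrals and keeps their odd terms, and his Gaussian moment computation is of the same kind as
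the one above. Like \cite{elezovic}, he centres at the mode and applies Laplace's method.

The present proof differs in two ways. It centres at the cut, so the limit of integration is
exactly $0$ and the displacement enters only through the factor $e^{\eps\eta z}$. No peak,
variance or endpoint has to be re-expanded. It also replaces localisation by the global bounds
that follow from $\rho'=(1-2p_t)\rho$. These treat all orders and all $p$ together.
\end{remark}

\section{The beta median for arbitrary ratios}\label{sec:median}

The median of $\mathrm{Beta}(\alpha,\beta)$ is the unique $p$ at which $T$ vanishes. The next
statement is \cite[Thm 5.1]{elezovic} without its compactness assumption on
$\alpha/(\alpha+\beta)$.

\begin{theorem}\label{thm:median}
Let $L=\alpha+\beta-1$, $p_*=(\alpha-\frac13)/(L+\frac13)$ and $q_*=1-p_*$. As
$\min(\alpha,\beta)\to\infty$, with an absolute implied constant,
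\[
  \med\mathrm{Beta}(\alpha,\beta)
  =p_*+\frac{4(q_*-p_*)(2+p_*q_*)}{405\,p_*q_*\,L(L+\frac13)}
  +O\Bigl(\frac1{L\min(\alpha,\beta)^2}\Bigr).
\]
\end{theorem}

\begin{proof}
The number $\lambda_*:=Lp_*q_*$ lies between two constant multiples of $\min(\alpha,\beta)$. For
$|\theta|\le1$ take $p=p_*-\theta/(L+\frac13)$ and $\delta=\alpha-Lp$. Then $\eps=\theta+d/3$,
so $\delta$ is bounded, and $\lambda=\lambda_*+O(1)$. By Theorem~\ref{thm:tail} and
\eqref{eq:P01},
\[
  \sqrt{2\pi\lambda}\;T=-2\theta+\frac{P_1}{\lambda_*}+O(\lambda_*^{-2}).
\]
For large $\lambda_*$ this changes sign on $[-1,1]$. The median therefore corresponds to some
$\theta$ in this interval, and that $\theta$ is $O(1/\lambda_*)$. At $\eps=d/3$, formula
\eqref{eq:P01} gives $P_1=-8d(2+v)/405$. Since $P_1$ is a polynomial, we conclude that
\[
  \theta=-\frac{4(q_*-p_*)(2+p_*q_*)}{405\,\lambda_*}+O(\lambda_*^{-2}).\qedhere
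\]
\end{proof}

\begin{remark}[The gamma limit]
Fix a large $\alpha$ and let $\beta\to\infty$. Then $\beta\cdot\mathrm{Beta}(\alpha,\beta)$
tends in law to the gamma distribution of shape $\alpha$, and the medians converge. The error in
Theorem~\ref{thm:median} is uniform, so the gamma median is
$\alpha-\frac13+\frac8{405\alpha}+O(\alpha^{-2})$. This is the beginning of Choi's expansion
\cite{choi}. The passage to the limit, which is formal in \cite[Prop.~5.2]{elezovic}, is thus
justified.
\end{remark}

\section{Expansion of the odd moments}\label{sec:moments}

\begin{corollary}\label{cor:moments}
For each odd $m\ge1$ there are polynomials $R_{m,n}\in\Q[h,p]$ such that, for every fixed $M$,
as $\lambda=Npq\to\infty$,
\[
  \E Y^m=\frac{\lambda^{m/2}}{\sqrt{2\pi}}
  \Bigl(\sum_{n=0}^{M-1}\frac{R_{m,n}(h,p)}{\lambda^n}+O(\lambda^{-M})\Bigr),
\]
uniformly for $0<p<1$.
\end{corollary}

\begin{proof}
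The series $(\log\phi(s))/(pq)$ starts with $s^2/2$ and has coefficients in $\Q[p]$. Since
$\phi^{\pm N}=\exp\bigl(\pm\lambda(\log\phi)/(pq)\bigr)$, both $\mu_m$ and $Q_m$ lie in
$\Q[\lambda,h,p]$ and have degree at most $(m-1)/2$ in $\lambda$. Taylor's formula for the two
quotients in \eqref{eq:exact} expands $\sqrt{2\pi\lambda}\,\tau_0$ and $\sqrt{2\pi/\lambda}\,D_0$
uniformly in powers of $1/\lambda$, with coefficients in $\Q[h,p]$. Insert these expansions in
\eqref{eq:one}.
\end{proof}

\section{Concluding remarks}

In \eqref{eq:tilt} the tail is a constant of integration and the mass is a normalising factor.
The moments are linear in these two numbers, and the boundary values $\pm1$ at $s=\pm\infty$
determine both. This is why the exact reduction and the asymptotic expansion have a common
proof. It is also why Corollary~\ref{cor:moments} needs neither Stirling's series nor a separate
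local limit theorem.

The bounded displacement is used only in the asymptotic part, where it keeps the bounds on $W$
uniform. The identities \eqref{eq:tilt} and \eqref{eq:exact} themselves hold for $L>0$ and every
$\delta$ with $\alpha,\beta>0$.

\end{document}
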